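# Geometric Drift and Positive Extremal Indices: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roberts, Rosenthal and Sousa showed that a geometrically ergodic Markov chain with a non-decreasing drift function cannot have extremal index zero, subject to an overshoot condition and a growth condition. This note gives a short, self-contained proof. The argument needs neither extra condition and yields an explicit lower bound. A version for general stationary processes is also proved.

Keywords: Extremal Index; Drift Condition; Geometric Ergodicity; Markov Chains; MCMC.

## 1 Introduction

High values of a stationary process may arrive in clusters, and the *extremal index* $\theta\in[0,1]$ is small when the clusters are large. A geometric drift condition pulls a Markov chain back from high values, so it ought to keep $\theta$ away from zero. Roberts, Rosenthal and Sousa [5, Theorem 4.2] confirmed this under additional hypotheses. Their proof estimates the mean cluster size in three pieces, derives a mixing condition from geometric convergence, and applies Leadbetter's theory of clusters [2].

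A journal version, written with Segers, appeared as [6]. All numbering and comparisons here refer to [5]; I have not checked the proof printed in [6]. Later, Kulik, Soulier and Wintenberger [1] controlled clusters by drift and regeneration, assuming regular variation and a moment bound for the drift function $V$ above the threshold.

The proof below rests on one observation. Since $\theta$ is assumed to exist, it can be bounded along any subsequence of thresholds. Since $V$ is integrable, there is a subsequence along which a fixed fraction of the exceedances are only slightly above the threshold, as measured by $V$. Each such exceedance has a fixed chance of being among the last few, and counting them bounds $\theta$ from below. For Markov chains, no mixing estimate, convergence theorem, blocking or cluster-size formula is needed. The only tools are the strong Markov property and the maximal inequality for supermartingales.

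The separate ingredients are familiar. Counting last exceedances comes from O'Brien [4], and regeneration was applied to extremes of Markov chains by Rootzén [7]. The thresholds are chosen by the usual pigeonhole argument for sequences of polynomial growth. The contribution here is to use this choice in place of the overshoot hypothesis.

Section 2 recalls the definitions and proves the counting inequality. Section 3 gives an example which marks the limits of the result outside the Markov setting. Section 4 contains the theorems, and section 5 revisits two examples from [5]. The main result is Theorem 4.2, whose proof uses only Lemmas 2.1, 4.1 and 4.2 below.

## 2 The Extremal Index

Let $\{X_k, k\ge 0\}$ be a real, strictly stationary process with marginal law $\pi$ and distribution function $F$. Put $M_n=\max(X_1,\dots,X_n)$, and let $N_n(u)$ count the indices $1\le i\le n$ with $X_i>u$. The following definition is that of Leadbetter [2].

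**Definition 2.1** *The process has extremal index $\theta\in[0,1]$ if every $\tau>0$ admits thresholds $u_n$ with*

$$n(1-F(u_n))\to\tau \tag{2.1}$$

*and*

$$\mathbb P(M_n\le u_n)\to e^{-\theta\tau}. \tag{2.2}$$

When the index exists, every sequence satisfying (2.1) also satisfies (2.2), because $|\mathbb P(M_n\le u)-\mathbb P(M_n\le u')|\le n|F(u)-F(u')|$.

For non-Markov processes we also need Leadbetter's mixing coefficients. Write $A_I=\{X_i\le u_n \text{ for all } i\in I\}$ and, for $l\ge1$,

$$\alpha_{n,l}=\max|\mathbb P(A_I\cap A_J)-\mathbb P(A_I)\mathbb P(A_J)|,$$

the maximum being over $I,J\subseteq\{1,\dots,n\}$ with $\min J-\max I\ge l$. Condition $D(u_n)$ asks that $\alpha_{n,l_n}\to0$ for some $l_n=o(n)$.

For $m=1$, the next inequality is the elementary half of O'Brien's characterization of $\theta$ in [4].

**Lemma 2.1** *For all integers $r,m\ge1$ and all real $u$,*

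$$r\,\mathbb P(X_0>u,\ N_r(u)<m)\le m\,\mathbb P(M_r>u).$$

**Proof:** Call $i\in\{1,\dots,r\}$ *late* if $X_i>u$ and fewer than $m$ of $X_{i+1},\dots,X_{i+r}$ exceed $u$. By stationarity, the left side is the expected number of late indices. A late index is one of the last $m$ exceedance times in $\{1,\dots,r\}$. So there are at most $m$ late indices, and none if $M_r\le u$. ∎

## 3 An Example with Extremal Index Zero

The following non-Markov process is built from the Cauchy example of [5, section 3]. Let $\{Z_k\}$ be the stationary random walk Metropolis chain with standard Cauchy target and Uniform$(-1,1)$ proposal increments. Let $\{\xi_k\}$ be i.i.d. fair $\{0,1\}$-valued variables, independent of $\{Z_k\}$, and put $X_k=\xi_ke^{Z_k}$.

**Proposition 3.1** *The process $\{X_k\}$ has extremal index zero and satisfies $D(u_n)$. If $V=1$ on $(-\infty,0]$ and $V=3$ on $(0,\infty)$, then*

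$$\mathbb E[V(X_{k+1})\mid X_0,\dots,X_k]\le\tfrac23V(X_k)+2\cdot\mathbf 1_{\{0\}}(X_k),\qquad \mathbb P(X_{k+1}=0\mid X_0,\dots,X_k)=\tfrac12 .$$

**Proof:** Choose $z_n$ with $\mathbb P(Z_0>z_n)=2\tau/n$. Then $z_n$ is of order $n$, and $u_n=e^{z_n}$ satisfies (2.1). To exceed $z_n$, the chain $\{Z_k\}$ must start above it or cross it by a step shorter than $1$. Hence

$$\mathbb P(M_n>u_n)\le \mathbb P(Z_0>z_n)+n\,\mathbb P(z_n-1<Z_0\le z_n)=O(1/n).$$

This standard upcrossing bound gives $\theta=0$, and also $\alpha_{n,1}\le2\,\mathbb P(M_n>u_n)\to0$. Finally, $\xi_{k+1}$ is independent of the past, so the conditional expectation equals $2$ and the conditional probability equals $1/2$. ∎

## 4 Extremal Index and Geometric Ergodicity

Throughout this section, $V:\mathbb R\to[1,\infty]$ is measurable, finite $\pi$-a.e., and non-decreasing on some half-line $[x_0,\infty)$ with $F(x_0)<1$. The *drift condition* is

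$$\mathbb E[V(X_{k+1})\mid X_0,\dots,X_k]\le\lambda V(X_k)+b\mathbf 1_C(X_k),\qquad k\ge0, \tag{4.1}$$

where $0<\lambda<1$, $0<b<\infty$, and $C$ is measurable. For a Markov chain with kernel $P$, it follows from $PV\le\lambda V+b\mathbf 1_C$. The set $C$ is *small* if there are an integer $m\ge1$, a constant $\delta\in(0,1]$ and a probability measure $\nu$ with

$$P^m(y,\cdot)\ge\delta\nu(\cdot),\qquad y\in C. \tag{4.2}$$

We use the maximal inequality in the following form: if $W_1,W_2,\dots$ is a non-negative supermartingale and $v>0$, then

$$\mathbb P(W_k\ge v\text{ for some }k)\le \mathbb E[W_1]/v. \tag{4.3}$$

The first lemma is well known for Markov chains [3, Theorem 14.3.7]. The usual truncation proof is included for completeness.

**Lemma 4.1** *Under (4.1), $(1-\lambda)\pi(V)\le b\,\pi(C)$. In particular, $\pi(V)<\infty$ and $\pi(C)>0$.*

**Proof:** For $0<K<\infty$, stationarity and (4.1) give $\pi(V\wedge K)\le\pi((\lambda V)\wedge K)+b\,\pi(C)$. Now $V\wedge K-(\lambda V)\wedge K\ge(1-\lambda)V\mathbf 1_{\{V\le K\}}$. Integrate and let $K\to\infty$. ∎

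The second lemma finds the slight exceedances.

**Lemma 4.2** *Assume (4.1) and (2.1), and put*

$$B_n=\{x>u_n:\ V(x)\le V(u_n)/\sqrt\lambda\}.$$

*Then $V(u_n)=o(n)$ and $\limsup_n n\,\pi(B_n)\ge\tau(1-\sqrt\lambda)$.*

**Proof:** For large $n$ we have $u_n>x_0$, so by Lemma 4.1,

$$V(u_n)(1-F(u_n))\le\int_{(u_n,\infty)}V\,d\pi\to0 .$$

Thus the positive numbers $w_n=V(u_n)/n$ tend to $0$.

Let $n'=\lfloor n/\sqrt\lambda\rfloor$. Then $w_{n'}\le w_n$ for infinitely many $n$, since otherwise iterating $n\mapsto n'$ would produce an increasing subsequence. For these $n$ we have $V(u_{n'})\le V(u_n)/\sqrt\lambda$. Hence $B_n\supseteq(u_n,u_{n'}]$, and

$$n\,\pi(B_n)\ge n\,(F(u_{n'})-F(u_n))\to\tau(1-\sqrt\lambda).$$

∎

The two theorems that follow are proved independently of each other, and carry the numbers of their counterparts in [5].

**Theorem 4.1** *Let a stationary process satisfy (4.1) and have extremal index $\theta$. Suppose that, for some thresholds satisfying (2.1) with $\tau>0$ and some integers $l_n\ge1$,*

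$$l_n+n\,\alpha_{n,l_n}=o(V(u_n)). \tag{4.4}$$

*Then $\theta\ge(1-\sqrt\lambda)^2$.*

**Proof:** Take $\eta>0$ with $c=1-\sqrt\lambda-b\eta>0$, and let $r=\lfloor\eta V(u_n)\rfloor$. Then $r=o(n)$ by Lemma 4.2, and $l_n+n\alpha_{n,l_n}=o(r)$ by (4.4).

Conditionally on $X_0$, the sequence $V(X_k)+b(r-k)$, $1\le k\le r$, is a non-negative supermartingale. When $X_0\in B_n$, its initial mean is at most $\lambda V(X_0)+br\le(1-c)V(u_n)$, so (4.3) gives $\mathbb P(M_r\le u_n\mid X_0)\ge c$. Lemma 2.1 with $m=1$ now yields $\mathbb P(M_r>u_n)\ge c\,r\,\pi(B_n)$.

Place $j=\lfloor n/(r+l_n)\rfloor\sim n/r$ blocks of length $r$ in $\{1,\dots,n\}$, separated by gaps of length $l_n$. Splitting off one block at a time,

$$\mathbb P(M_n\le u_n)\le\mathbb P(M_r\le u_n)^j+j\,\alpha_{n,l_n}\le\exp\{-c\,jr\,\pi(B_n)\}+o(1).$$

By (2.2) and Lemma 4.2, $\theta\ge c(1-\sqrt\lambda)$. Let $\eta\downarrow0$. ∎

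For a Markov chain, the small set takes the place of (4.4).

**Theorem 4.2** *Let a stationary Markov chain satisfy $PV\le\lambda V+b\mathbf 1_C$, with $V$ as above and $C$ small as in (4.2). If the chain has extremal index $\theta$, then*

$$\theta\ \ge\ \frac{\delta}{m}\,(1-\sqrt\lambda)^2\ >\ 0 .$$

**Proof:** Fix $0<\tau<\delta\pi(C)$ and thresholds satisfying (2.1). Let $n$ be large, put $q_n=\mathbb P(M_n>u_n)$, and note that $q_n\to1-e^{-\theta\tau}\le\theta\tau\le\tau$. Let $T=\inf\{k\ge0:X_k\in C\}$.

First, for $x\in B_n$,

$$\mathbb P_x(X_k\le u_n\text{ for all }1\le k\le T)\ge1-\sqrt\lambda. \tag{4.5}$$

This is trivial if $x\in C$. Otherwise $V(X_{k\wedge T})$, $k\ge1$, is a non-negative supermartingale with initial mean $PV(x)\le\lambda V(x)\le\sqrt\lambda\,V(u_n)$, and (4.3) applies with $v=V(u_n)$.

Second, $\pi=\pi P^m\ge\delta\pi(C)\nu$, so $\mathbb P_\nu(\max_{0\le k<n}X_k>u_n)\le q_n/(\delta\pi(C))$. By (4.2), for $y\in C$,

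$$\mathbb P_y(X_k\le u_n\text{ for all }m\le k<m+n)\ge\delta-\frac{q_n}{\pi(C)}>0. \tag{4.6}$$

Suppose that the event in (4.5) occurs and that, if $T<\infty$, the event in (4.6) occurs for the chain restarted at $T$. Then $X_1,\dots,X_n$ can exceed $u_n$ only at times strictly between $T$ and $T+m$, so $N_n(u_n)<m$. Lemma 2.1 and the strong Markov property therefore give

$$m\,q_n\ \ge\ n\,\mathbb P(X_0\in B_n,\ N_n(u_n)<m)\ \ge\ n\,\pi(B_n)\,(1-\sqrt\lambda)\Big(\delta-\frac{q_n}{\pi(C)}\Big).$$

Taking the upper limit and using Lemma 4.2,

$$m\,\theta\tau\ge\tau(1-\sqrt\lambda)^2\Big(\delta-\frac{\tau}{\pi(C)}\Big).$$

Divide by $m\tau$ and let $\tau\downarrow0$. ∎

**Comparison with [5].** Theorem 4.2 of [5] concludes that $\theta>0$. It makes all the assumptions of Theorem 4.2 above, including the existence of $\theta$, with $V$ non-decreasing everywhere. It further assumes geometric ergodicity and that $C$ is bounded above and eventually lies below $u_n$. Finally, its conditions (ii) and (iii) require

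$$\frac{\mathbb E[V(X_{\sigma_{u_n}})]}{V(u_n)}\qquad\text{and}\qquad\frac{r_n}{V(u_n)}$$

to be bounded, where $\sigma_u$ is the hitting time of $[u,\infty)$. None of these further assumptions was used here. Theorem 4.2 therefore contains that result in full, as well as Theorem 4.1 of [5] for Markov chains.

For non-Markov processes the meaning of $r_n$ matters. The statement in [5] allows any positive sequence, and on that reading section 3 gives a counterexample: take $C=\{0\}$ and $r_n=1$, and note that the ratio in (ii) equals $1$. The proof in [5] uses the block lengths $r_n=\lfloor n/k_n\rfloor$, where $k_n\alpha_{n,l_n}\to0$ and $k_nl_n=o(n)$. With that meaning, (iii) gives

$$l_n+n\alpha_{n,l_n}=o(n/k_n)=o(V(u_n)),$$

which is (4.4). So Theorem 4.1 above covers this case, again without (ii).

## 5 Some Examples

For the two chains treated in [5, section 5], only a drift inequality and a small set now have to be checked. As in the theorems, the existence of the extremal index is taken as given.

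### 5.1 Random walk Metropolis on an exponential density

Take the target density $e^{-x}$ on $(0,\infty)$, Uniform$(-1,1)$ proposal increments, $V(x)=\max(1,e^{x/2})$ and $C=(0,1]$. For $x>1$,

$$\frac{PV(x)}{V(x)}=\frac12\int_0^1\big(2e^{-z/2}+1-e^{-z}\big)\,dz=1-\frac12\int_0^1(1-e^{-z/2})^2\,dz<1 .$$

For $x\in C$ we have $PV(x)\le e$, and $P(x,dy)\ge(2e)^{-1}dy$ on $C$. Theorem 4.2 gives $\theta>0$.

### 5.2 A Gaussian autoregression

Let $P(x,\cdot)=N(x/2,\,3/4)$, so that $\pi=N(0,1)$. The function $V(x)=1+x^2$ is non-decreasing on $[0,\infty)$, and

$$PV=\tfrac14V+\tfrac32\le\tfrac12V+\tfrac32\mathbf 1_C,\qquad C=[-\sqrt5,\sqrt5].$$

The transition density is bounded away from zero on $C\times C$, so $C$ is small. Again Theorem 4.2 gives $\theta>0$.

## References

[1] Kulik, R., Soulier, P. and Wintenberger, O. (2015), The tail empirical process of regularly varying functions of geometrically ergodic Markov chains, arXiv:1511.04903.

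[2] Leadbetter, M.R. (1983), Extremes and local dependence in stationary sequences, *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **65**, 291-306.

[3] Meyn, S.P. and Tweedie, R.L. (1993), *Markov Chains and Stochastic Stability*, Springer-Verlag, London.

[4] O'Brien, G.L. (1987), Extreme values for stationary and Markov sequences, *Ann. Probab.*, **15**, 281-291.

[5] Roberts, G.O., Rosenthal, J.S. and Sousa, B. (2004), Extremal indices, geometric ergodicity of Markov chains, and MCMC, Technical Report No. 0405, Department of Statistics, University of Toronto.

[6] Roberts, G.O., Rosenthal, J.S., Segers, J. and Sousa, B. (2006), Extremal indices, geometric ergodicity of Markov chains, and MCMC, *Extremes*, **9**, 213-229.

[7] Rootzén, H. (1988), Maxima and exceedances of stationary Markov chains, *Adv. Appl. Probab.*, **20**, 371-390.
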